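\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assump}{Assumption}
\newcommand{\ths}{\theta^{\star}}
\newcommand{\Ts}{T^{\star}}
\newcommand{\mus}{\mu^{\star}}
\newcommand{\pis}{\pi^{\star}}
\newcommand{\us}{u^{\star}}
\newcommand{\sg}{\varsigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{Frozen breakpoints: a sharp local threshold for the EM algorithm in mixtures of segmentations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the EM algorithm with dynamic programming used to fit a mixture of segmentations to $n$ curves observed at $d$ timepoints. The curves are univariate with unit Gaussian noise, the numbers of clusters and segments are fixed, the clusters stay at bounded distance, and $\log d=o(n)$. The maximum likelihood estimator then locates the breakpoints within $O_P(d/n)$ timepoints. We ask whether the algorithm does too.

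Let $\rho_k$ be the mean posterior probability that a curve of cluster $k$ gives to its own cluster. Suppose that no two clusters share a breakpoint and that the algorithm starts in a small fixed neighborhood of the truth. If $\rho_k>1/2$, one iteration brings the breakpoints of cluster $k$ within $O_P(d/n)$ of the truth. If $\rho_k<1/2$, then with probability tending to one they stay within $O(d\log^2 n/n)$ of their \emph{initial} values, for all iterations and all such starts. Above the threshold, for $d/n\to\infty$ and a consistent start whose error is much larger than $d/n$, we find the limit law of the output, and it is not that of the maximum likelihood estimator. One rescaled maximization step removes both defects. We also construct a two-cluster example in which freezing occurs from all nondegenerate starts with a common breakpoint, however far from the truth.
\end{abstract}

\tableofcontents

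\section{Introduction}

Collections of curves, such as electricity loads, are often heterogeneous in two ways: individuals follow different profiles, and each profile changes regime at its own dates. The mixture of segmentations of \citet{BDL} describes both effects by giving each cluster a piecewise constant distribution with its own breakpoints. These authors establish the consistency of the maximum likelihood estimator, in a regime where the labels can be recovered exactly. They approximate this estimator by an EM algorithm whose maximization step is solved by dynamic programming.

Their guarantee could be improved in two directions. It could cover overlapping clusters, as met in the hardest setting of their simulations, where the adjusted Rand index lies between $0.13$ and $0.55$. It could also cover the output of the algorithm. The second improvement looks plausible, at least from a good start, since each iteration optimizes exactly over all segmentations. We show that the first improvement is possible, and that the second stops at an explicit amount of overlap.

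\paragraph*{Clustering and segmentation}
Alternating between an assignment of the curves and an optimal segmentation of each cluster goes back to \citet{Hebrail}, and to \citet{Chamroukhi} for the EM version. Guarantees for group-specific breaks, such as those of \citet{OkuiWang} and \citet{Tang}, concern regimes where the groups are consistently recovered. We know of no earlier statistical analysis of the breakpoints returned by the EM iterations when the clusters overlap.

\paragraph*{Guarantees and obstructions for EM}
In regular models, EM converges locally at a linear rate given by the fraction of missing information \citep{DLR}, so overlap only slows it down. Finite-sample guarantees under a signal-to-noise condition are given by \citet{BWY}, and by \citet{Wang} for sparse parameters. For a balanced mixture of two Gaussians with opposite means, population EM converges from almost every start, whatever the separation \citep{XHM,DTZ}. With three components or more, it can be trapped by bad local maxima of the population likelihood \citep{Jin}. The traps found here are of another kind. They lie arbitrarily close to the truth, in a region where the population likelihood has no local maximum with a wrong breakpoint.

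The closest mechanism appears in nonconvex projected gradient descent, for which \citet{LiuBarber} construct worst-case deterministic objectives that trap thresholding algorithms. We also rely on the view of EM as a proximal method \citep{ChretienHero}. For a breakpoint, the proximal penalty is linear in the displacement instead of quadratic, as with dry friction in rate-independent systems \citep{Mielke}.

\paragraph{Contributions and organization of the paper}
We work with univariate curves, unit variance and clusters at bounded distance. For clusters without common breakpoints, (1) we find the threshold that decides whether EM, started near the truth, corrects a breakpoint or leaves it in place forever, and we deduce a lower bound on the number of restarts; (2) above the threshold and for $d\gg n$, we show that the limit law keeps a memory of the start; (3) we give a rescaled step that has neither defect. Finally, (4) we construct an example where the failure is not only local.

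Section~\ref{sec:model} presents the model and the measure of overlap. Section~\ref{sec:est} contains results (1) to (3), Section~\ref{sec:ex} the example, and Section~\ref{sec:conc} the cases left open. Complete proofs are in the Appendix.

\section{The model and its overlap}\label{sec:model}

\paragraph{Notations}
We write $P$ for the expectation under the true law of a curve and its label $(Y,Z)$, and $P_n$ for the empirical mean. The norm $\|\cdot\|$ is Euclidean. The letter $C$ denotes constants that do not depend on $n$ or $d$. Sums over time are signed: $\sum_{(t,t']}=\sum_{j=t+1}^{t'}$ if $t\le t'$, and $\sum_{(t,t']}=-\sum_{(t',t]}$ otherwise. We set $\chi_j(t)=1$ if $j>t$ and $\chi_j(t)=-1$ if $j\le t$.

\subsection{A mixture of segmentations with overlapping clusters}

As in the consistency analysis of \citet{BDL}, there is one coefficient per timepoint, the variance is one, and the numbers $K\ge2$ of clusters and $L_k$ of breakpoints are known. A parameter $\theta$ consists of proportions $\pi_k$, breakpoints $0=T_{k0}<T_{k1}<\dots<T_{k,L_k+1}=d$ and levels $a_{k0},\dots,a_{kL_k}$. The mean $\mu_k\in\mathbb R^d$ of cluster $k$ is
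\[
\mu_{kj}=a_{k\ell}/\sqrt d\qquad\text{for }T_{k\ell}<j\le T_{k,\ell+1}.
\]
We observe $n$ independent curves
\[
Y_i=\mus_{Z_i}+\varepsilon_i,\qquad \Prob(Z_i=k)=\pis_k,
\]
where $\varepsilon_i\sim\mathcal N(0,I_d)$ is independent of the hidden label $Z_i$. The factor $1/\sqrt d$ keeps the clusters at bounded distance. Parameters are compared through
\[
D(\theta,\theta')=\max_k\ \max\{|\pi_k-\pi'_k|,\ \|\mu_k-\mu'_k\|\}.
\]

\begin{assump}\label{A1}
The proportions $\pis_k>0$ and the levels $a^\star_{k\ell}$ are fixed, and $\Ts_{k\ell}=\lfloor d\tau_{k\ell}\rfloor$ with fixed $0<\tau_{k1}<\dots<\tau_{kL_k}<1$. The jumps $\delta_{k\ell}=a^\star_{k\ell}-a^\star_{k,\ell-1}$ are nonzero, and the $K$ limiting step functions on $[0,1]$ are distinct.
\end{assump}

\begin{assump}\label{A2}
We have $n,d\to\infty$ and $\log d=o(n)$.
\end{assump}

These two assumptions hold throughout. The next one is used only where stated.

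\begin{assump}\label{A3}
The numbers $\tau_{k\ell}$, for $1\le k\le K$ and $1\le\ell\le L_k$, are all distinct.
\end{assump}

\subsection{Overlap of a cluster}

The density with respect to $\mathcal N(0,I_d)$ and the posterior probabilities are
\[
p_\theta(y)=\sum_k\pi_ke^{\ip{\mu_k}{y}-\|\mu_k\|^2/2},\qquad
s_k(y;\theta)=\frac{\pi_ke^{\ip{\mu_k}{y}-\|\mu_k\|^2/2}}{p_\theta(y)}.
\]
We abbreviate $s_k=s_k(Y;\theta)$ and $s_k^\star=s_k(Y;\ths)$.

\begin{defi}[Confidence of a cluster]
The confidence of cluster $k$ is
\[
\rho_k=\lim_{d\to\infty}\mathbb E[s_k^\star\mid Z=k]=\lim_{d\to\infty}P[(s_k^\star)^2]/\pis_k .
\]
\end{defi}

The limit exists because the Gram matrix of the true means converges, and $\rho_k<1$. If $\Delta$ is the largest limiting distance between two true means, then
\begin{equation}\label{eq:rho}
\pis_k\le\rho_k\le\pis_k\,e^{\Delta^2}.
\end{equation}
Both bounds follow from Jensen's inequality. For the upper one, with $\phi_k$ the density of cluster $k$, use $\int\phi_k^2/\sum_{k'}\pis_{k'}\phi_{k'}\le\sum_{k'}\pis_{k'}\int\phi_k^2/\phi_{k'}$. When all levels are multiplied by an amplitude going from $0$ to $\infty$, $\rho_k$ goes from $\pis_k$ to $1$. Every cluster with $\pis_k<1/2$ therefore crosses the value $1/2$.

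\section{Estimation}\label{sec:est}

\subsection{Maximum likelihood estimation}

Let $\hat\theta$ maximize $P_n\log p_\theta$ under the constraints $|a_{k\ell}|\le M$ and $\pi_k\ge1/M$, where $M$ is fixed and $\ths$ satisfies the constraints. The following benchmark is obtained by standard arguments.

\begin{theo}[Rate of the maximum likelihood estimator]\label{th:mle}
Under Assumptions~\ref{A1} and~\ref{A2}, up to label switching, $D(\hat\theta,\ths)=O_P(n^{-1/2})$ and $\hat T_{k\ell}-\Ts_{k\ell}=O_P(d/n)$.
\end{theo}

This rate cannot be improved even with known labels, since moving a breakpoint by $t$ timepoints costs a Kullback--Leibler divergence $n\pis_k\delta_{k\ell}^2t/(2d)$.

\subsection{EM algorithm}

With unit variance, one iteration $\theta\mapsto\theta^+$ of the algorithm of \citet{BDL} reads as follows.
\begin{itemize}
\item[] \textbf{E-step.} Compute $\pi_k^+=P_ns_k$ and the weighted mean curve $\overline Y_k=P_n[s_kY]/\pi_k^+$.
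\item[] \textbf{M-step.} By dynamic programming, find $\mu_k^+$ minimizing $\|\overline Y_k-\mu\|$ among all step vectors $\mu$ with $L_k$ breakpoints.
\end{itemize}
Ties are broken arbitrarily. The iterates are denoted $\theta^{(c)}$, $c\ge0$.

\subsection{The threshold for consistency}

\begin{theo}[Threshold]\label{th:main}
Under Assumptions~\ref{A1}--\ref{A3}, there are $r_0>0$ and $C$ such that, with $U=\{\theta:D(\theta,\ths)\le r_0\}$, the following holds for every $k$ and every $1\le\ell\le L_k$.
\begin{enumerate}
\item[(i)] If $\rho_k>1/2$, then
\[
\sup_{\theta^{(0)}\in U}\ \sup_{c\ge1}\ |T^{(c)}_{k\ell}-\Ts_{k\ell}|=O_P(d/n).
\]
\item[(ii)] If $\rho_k<1/2$, then with probability tending to one,
\[
\sup_{\theta^{(0)}\in U}\ \sup_{c\ge1}\ |T^{(c)}_{k\ell}-T^{(0)}_{k\ell}|\le C\,\frac{d\log^2n}{n}.
\]
For any deterministic sequence of starts in $U$, $\sup_c|T^{(c)}_{k\ell}-T^{(0)}_{k\ell}|=O_P(d/n)$.
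\item[(iii)] Whatever $\rho_k$, for $d$ large, $\theta\in U$ and $T_{k\ell}\ne\Ts_{k\ell}$, moving $T_{k\ell}$ one timepoint towards $\Ts_{k\ell}$ strictly increases $P\log p_\theta$.
\end{enumerate}
\end{theo}

The set $U$ allows initial errors proportional to $d$, so the algorithm is inconsistent in case (ii). The bound is uniform in the start, and hence covers starts in $U$ computed from the data. By \eqref{eq:rho}, with equal proportions, all breakpoints are frozen as soon as $\Delta^2<\log(K/2)$.

\medskip
\noindent\textbf{Sketch of proof.}
Define
\[
S(y;t,t')=d^{-1/2}\sum_{(t,t']}y_j,\qquad
\nu_k(\theta;t,t')=(P_n-P)\big[s_k(Y;\theta)\,S(Y;t,t')\big].
\]
Let $\sg$ be the sign of the fitted jump $a^+_{k\ell}-a^+_{k,\ell-1}$, assumed nonzero, and let $\bar a^+$ be the average of these two levels. Keep all fitted levels and move the $\ell$th breakpoint from $t$ to $t'$, both between its neighbors. Expanding the squares, $\|\overline Y_k-\mu\|^2$ changes by a positive multiple of
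\begin{equation}\label{eq:R}
R(t,t')=\sg\,\nu_k(\theta;t,t')+\frac1d\sum_{(t,t']}f_j,\qquad
f_j=\sg\big(\sqrt d\,P[s_kY_j]-\pi_k^+\bar a^+\big).
\end{equation}
Here $Y_j$ is the $j$th coordinate of $Y$. So $T^+_{k\ell}$ minimizes $R(t,\cdot)$, and $R(t,T^+_{k\ell})\le0$. The first proposition computes the drift $f_j$.

\begin{prop}[Drift]\label{prop:drift}
Under Assumptions~\ref{A1}--\ref{A3}, there are $r_1,\tau_0>0$ such that, uniformly over $\theta$ with $r=D(\theta,\ths)\le r_1$, the iterates started at $\theta$ satisfy $\sup_cD(\theta^{(c)},\ths)\le Cr+o_P(1)$. Moreover, uniformly over such $\theta$ and $|j-\Ts_{k\ell}|\le\tau_0d$,
\begin{equation}\label{eq:drift}
f_j=\frac{\pis_k|\delta_{k\ell}|}{2}\Big[\rho_k\,\chi_j(\Ts_{k\ell})+(1-\rho_k)\,\chi_j(T_{k\ell})\Big]+O(r)+o_P(1).
\end{equation}
\end{prop}

The weighted mean curve thus has two jumps. A fraction $\rho_k$ sits at the true breakpoint, and a fraction $1-\rho_k$ is created by the weights at the current one. The M-step selects the larger.

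This controls one iteration. The noise can still move the breakpoint by about $d/n$ each time, and it changes with $\theta$, so these moves could add up. To exclude this, we find points that no iteration can cross. Fix $M$, $\gamma\in(0,1)$ and $\zeta\in[-1,1]^K$. Let $\Theta$ be the set of $(\pi,\mu)$ with proportions at least $1/M$, levels in $[-M,M]$, and at most $M$ breakpoints per cluster. Set $w=\lfloor d/n\rfloor$ and
\[
\mathcal F=\big\{(\theta,k,\sg):\ \theta\in\Theta,\ 1\le k\le K,\ \sg=\pm1,\ \sg\,P[s_k(Y;\theta)\zeta_Z]\ge\gamma\big\}.
\]

\begin{defi}[Walls]
An integer $b$ is a \emph{right wall} if, for all $(\theta,k,\sg)\in\mathcal F$ and all $t>b$,
\begin{equation}\label{eq:wall}
\sg\,\nu_k(\theta;b-w,t)+\gamma\,\frac{|t-b|}{d}>\frac1{\gamma n}.
\end{equation}
It is a \emph{left wall} if the same holds for all $t<b$, with $b+w$ in place of $b-w$.
\end{defi}

\begin{prop}[Walls are everywhere]\label{prop:walls}
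Under Assumptions~\ref{A1} and~\ref{A2}, fix $\eta>0$. For $n$ large, integers $1\le N\le\log^2n$ and $t_0\in[\eta d,(1-\eta)d]$, with probability at least $1-Ce^{-N/C}$ there are a left wall $b_-\le t_0$ and a right wall $b_+\ge t_0$ within $2N^2d/n$ of $t_0$. With probability tending to one, all such $t_0$ simultaneously have such walls within $Cd\log^2n/n$.
\end{prop}

When $\rho_k<1/2$, the drift points towards the current breakpoint, which then stays between the two walls surrounding its initial value. The details are in Appendix~\ref{app:threshold}.

\begin{cor}[Number of restarts]\label{cor:restart}
Under Assumptions~\ref{A1}--\ref{A3}, suppose that $L_-=\sum_{k:\rho_k<1/2}L_k\ge1$. Run the algorithm from $N_n$ random starts. Each has the true proportions and levels, and independent breakpoints uniform within $\eta d$ of the true ones, where $\eta>0$ is a small enough constant. If $h_n\ge\max(1/d,\log^2n/n)$ and $N_n=o(h_n^{-L_-})$, then with probability tending to one no iterate of any run has all its breakpoints within $h_nd$ of the truth.
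\end{cor}

\begin{proof}
The starts lie in $U$. By Theorem~\ref{th:main}(ii), a successful run must start with $L_-$ given breakpoints within $(C+1)h_nd$ of the truth. This has probability $O(h_n^{L_-})$, and a union bound concludes.
\end{proof}

For instance, if $d\log^2n=o(n)$, the maximum likelihood estimator finds every breakpoint exactly with probability tending to one. EM needs a number of such starts of order at least $d^{L_-}$, which is the order of an exhaustive search over the frozen breakpoints.

\subsection{Limit distribution and a rescaled step}

Formula \eqref{eq:drift} suggests removing the jump created by the weights. The \emph{rescaled step} applies the same dynamic programming to
\[
\check Y_k=\mu_k+\frac{\overline Y_k-\mu_k}{\hat\rho_k},\qquad \hat\rho_k=\frac{P_ns_k^2}{P_ns_k},
\]
and returns breakpoints $\check T_{k\ell}(\theta)$. Over-relaxation is a classical way to accelerate EM \citep{PetersWalker,SalRow}. Here it decides consistency.

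\begin{prop}[Rescaled step]\label{prop:fix}
Under Assumptions~\ref{A1}--\ref{A3}, for $r_0$ small enough and whatever the value of $\rho_k$, we have $\sup_{\theta\in U}|\check T_{k\ell}(\theta)-\Ts_{k\ell}|=O_P(d/n)$.
\end{prop}

The rescaling matters above the threshold as well. Let $W$ be a two-sided Brownian motion and, for $0\le\lambda<1$,
\[
\xi_\lambda=\operatorname*{arg\,max}_{x\in\mathbb R}\ \Big\{W(x)-\frac{|x|}2+\frac{\lambda x}2\Big\}.
\]
The variable $\xi_0$ is the classical limit for a small jump \citep{Yao}.

\begin{theo}[Limit distribution]\label{th:limit}
Under Assumptions~\ref{A1}--\ref{A3}, suppose that $d/n\to\infty$. Fix $(k,\ell)$ and set $x(t)=\pis_k\rho_k\delta_{k\ell}^2\,n(t-\Ts_{k\ell})/d$. Let $\theta^{(0)}$ be a possibly random start with $D(\theta^{(0)},\ths)=o_P(1)$.
\begin{enumerate}
\item[(i)] $x(\hat T_{k\ell})$ converges in law to $\xi_0$, and $\check T_{k\ell}(\theta^{(0)})-\hat T_{k\ell}=o_P(d/n)$.
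\item[(ii)] If $\rho_k>1/2$ and $x(T^{(0)}_{k\ell})\to+\infty$ in probability, then $x(T^{(1)}_{k\ell})$ converges in law to $\xi_\lambda$ with $\lambda=(1-\rho_k)/\rho_k$, and
\[
\sup_{c\ge1}|T^{(c)}_{k\ell}-T^{(1)}_{k\ell}|=o_P(d/n).
\]
In particular, for any number of iterations $c_n\ge1$, $\Prob(T^{(c_n)}_{k\ell}>\Ts_{k\ell})\to1/(2\rho_k)$.
\end{enumerate}
\end{theo}

Starts on the left are symmetric. In case (ii), the breakpoint is decided at the first iteration. It ends on the side where it started with limiting probability $1/(2\rho_k)$, against $1/2$ for the maximum likelihood estimator.

\section{An example where freezing is not local}\label{sec:ex}

Let $u_t\in\mathbb R^d$ be the unit vector with zero sum and a single, upward, jump at $t$. Take $K=2$, $L_1=L_2=1$, a rational $\tau\in(0,1)$, and $d$ such that $\Ts=\tau d$ is an integer. Set
\begin{equation}\label{eq:ex}
\pis_1=\pis_2=\tfrac12,\qquad \mus_1=-\mus_2=\alpha\,u_{\Ts}.
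\end{equation}
The two clusters exchange their levels at time $\Ts$. As in the toy example of \citet{BDL}, the pooled mean is flat. For $\alpha=4/5$, the Bayes rule classifies about $79\%$ of the curves correctly.

For $M_0>2$, let $\mathcal S$ be the set of starts such that
\begin{itemize}
\item both clusters have the same breakpoint $T^{(0)}\in[d/M_0,\ d-d/M_0]$;
\item the proportions are at least $1/M_0$ and the levels lie in $[-M_0,M_0]$;
\item the jumps $a_{11}-a_{10}$ and $a_{21}-a_{20}$ differ by at least $1/M_0$.
\end{itemize}
The algorithm is unchanged: it updates the proportions, the four levels and the two breakpoints freely.

\begin{theo}[Freezing far from the truth]\label{th:global}
In model \eqref{eq:ex}, with fixed $0<\alpha\le4/5$ and under Assumption~\ref{A2}, for every $M_0$ there is $C$ such that, with probability tending to one,
\[
\sup_{\theta^{(0)}\in\mathcal S}\ \sup_{c\ge1}\ \max_{k=1,2}\ |T^{(c)}_{k1}-T^{(0)}|\le C\,\frac{d\log^2n}{n}.
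\]
\end{theo}

Theorem~\ref{th:mle} applies to this model. Moreover, for the same mixture, population EM with known proportions and unconstrained means $\pm\mu$ converges to the truth from every start not orthogonal to $\mus_1$ \citep{XHM,DTZ}. The algorithm that uses the correct segmentation structure essentially returns the breakpoint it was given.

\section{Conclusion}\label{sec:conc}

In the setting studied here, the consistency of maximum likelihood survives the overlap of the clusters. For distinct breakpoints, it passes to the locally initialized EM algorithm when $\rho_k>1/2$ and fails to pass when $\rho_k<1/2$. This does not contradict \citet{BDL}, whose theory concerns the estimator and whose regime corresponds to $\rho_k\to1$. The quantity $\hat\rho_k$ is a by-product of the E-step, so it can serve both as a diagnostic and as a correction.

Several cases are not covered. On the model side, these are the critical value $\rho_k=1/2$, shared breakpoints outside the example, multivariate coefficients and estimated variances. On the algorithmic side, we make no claim about starts outside $U$ or $\mathcal S$, such as random partitions, from which an early iteration may land on a true breakpoint. The rescaled step is only analyzed as a single step from $U$.

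\appendix

\section{Notations and first results}\label{app:first}

The constant $M$ defining $\Theta$ is arbitrary, and we enlarge it when needed. For two step vectors with bounded levels and the same number of breakpoints,
\begin{equation}\label{eq:conv}
\|\mu-\mu'\|^2\le C\big(\max_\ell|a_\ell-a'_\ell|^2+\max_\ell|T_\ell-T'_\ell|/d\big).
\end{equation}
Hence $\Theta$ is covered by $(C/\epsilon)^C$ balls of $D$-radius $\epsilon$, uniformly in $d$.

We use the Orlicz norms $\psi_1$ and $\psi_2$. We have $\|\ip uY\|_{\psi_2}\le C\|u\|$. The functions $s_k$, $s_k^2$ and $\log p_\theta$ are Lipschitz in the $K$ quantities $\log\pi_k+\ip{\mu_k}Y-\|\mu_k\|^2/2$. Their increments between $\theta,\theta'\in\Theta$ therefore have $\psi_2$-norm at most $CD(\theta,\theta')$.

Since $\nabla_ys_k=s_k(\mu_k-\sum_{k'}s_{k'}\mu_{k'})$, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
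P[s_kY]=P[s_k]\,\mu_k+\sum_{k'}P[s_ks^\star_{k'}]\,\mus_{k'}-\sum_{k'}P[s_ks_{k'}]\,\mu_{k'}.
\end{equation}
All scalar coefficients in \eqref{eq:stein} are Lipschitz in $\theta$ for $D$.

\begin{lem}[Fluctuations]\label{lem:emp}
Let $\mathcal J=(t_0,t_0+hd]$ be a window of timepoints. Suprema are over $\theta,\theta'\in\Theta$, over $k,k'$, and over $t,t'\in[t_0,t_0+hd]$.
\begin{enumerate}
\item[(a)] For $g$ equal to $s_k\mathbf 1_{Z=k'}$, $s_k^2$ or $\log p_\theta$, $\ \|\sup|(P_n-P)g|\,\|_{\psi_1}\le C/\sqrt n$.
\item[(b)] $\|\sup|\nu_k(\theta;t,t')|\,\|_{\psi_2}\le C\sqrt{h/n}$.
\item[(c)] $\|\sup_{D(\theta,\theta')\le r}|\nu_k(\theta;t,t')-\nu_k(\theta';t,t')|\,\|_{\psi_1}\le C\sqrt{rh/n}$.
\end{enumerate}
\end{lem}

\begin{proof}
We use two results of \citet{vdVW}. By their Theorem 2.2.4, if the increments of a process are bounded in $\psi_1$ by a metric with covering numbers $(C/\epsilon)^C$, then its modulus of continuity at scale $r$ has $\psi_1$-norm at most $Cr\log(C/r)\le C\sqrt r$, for $r$ up to the diameter. By their Theorem 2.14.5, the $\psi_2$-norm of $\sup_g\sqrt n|(P_n-P)g|$ is at most a constant times the sum of its mean and of the $\psi_2$-norm of the envelope.

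Bernstein's inequality gives $\|\sqrt n(P_n-P)g\|_{\psi_1}\le C\|g\|_{\psi_1}$, so the first result yields (a). For (b) and (c), take $t=t_0$ by additivity. The functions $h^{-1/2}s_k(Y;\theta)S(Y;t_0,t')$ have $\psi_1$-increments at most
\[
C\big(D(\theta,\theta')+\sqrt{|t'-t''|/(hd)}\,\big),
\]
and this metric has covering numbers $(C/\epsilon)^C$. This gives (c). As the functions vanish at $t'=t_0$, it also gives (b) in expectation. Their envelope has bounded $\psi_2$-norm by the maximal inequality for Gaussian random walks, so the second result completes (b).
\end{proof}

We record three consequences.

\emph{Uniform bound.} By (a), and by (b) with a union bound over the at most $d^2$ intervals, there is a random $e_n=O_P(\sqrt{\log d/n})=o_P(1)$ that bounds the suprema in (a) and satisfies
\begin{equation}\label{eq:en}
|\ip u{(P_n-P)[s_kY]}|\le Ce_n\|u\|
\end{equation}
for all $\theta\in\Theta$ and all step vectors $u$ with at most $2M$ breakpoints.

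\emph{Peeling.} Fix $t$. Apply (b) to the windows $|t'-t|/d\le2^ix/n$, $i\ge0$, and sum the resulting bounds $2\exp(-2^ix/C)$. For $x\ge1$ this gives
\begin{equation}\label{eq:peel}
\Prob\Big(\exists\,\theta,k,t':\ |\nu_k(\theta;t,t')|>\frac\gamma4\,\frac{|t'-t|}d+\frac xn\Big)\le Ce^{-x/C}.
\end{equation}

\emph{Decoupling.} Let $\tilde\theta$ be $\theta$ with all means set to zero on $\mathcal J$, and let $\tilde s_k=s_k(Y;\tilde\theta)$. Then $D(\theta,\tilde\theta)\le M\sqrt h$. The weights $s_k(Y_i;\tilde\theta)$ are measurable for the $\sigma$-field $\mathcal G$ generated by the labels and the noise outside $\mathcal J$. Define
\[
X_k(\theta;t,t')=P_n[\tilde s_k\,S(\varepsilon;t,t')].
\]
Inside the window, $\nu_k(\tilde\theta;t,t')-X_k(\theta;t,t')=(P_n-P)[\tilde s_kS(\mus_Z;t,t')]$, and $|S(\mus_Z;t,t')|\le Ch$. So (a) and (c) give
\begin{equation}\label{eq:dec}
\big\|\sup|\nu_k(\theta;t,t')-X_k(\theta;t,t')|\,\big\|_{\psi_1}\le Ch^{3/4}n^{-1/2}.
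\end{equation}

\begin{lem}[Local geometry]\label{lem:geo}
For $d$ large, the following holds.
\begin{enumerate}
\item[(a)] If a step vector $\mu$ with $L$ breakpoints satisfies $\|\mu-\mus_k\|\le r$ with $r$ small enough, then $L\ge L_k$. If $L=L_k$, its breakpoints are within $Cr^2d$, and its levels within $Cr$, of the true ones.
\item[(b)] For $\theta\in\Theta$, the divergence $\KL(\theta)=P\log(p_{\ths}/p_\theta)$ satisfies
\[
C^{-1}\min_\sigma D(\theta^\sigma,\ths)^2\le\KL(\theta)\le CD(\theta,\ths)^2,
\]
where $\sigma$ runs over the permutations of the labels.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Suppose that $\mu$ is constant on $(\Ts_{k\ell}-t,\Ts_{k\ell}+t]$, with $t$ at most the length of the shortest true segment. Then $r^2\ge t\delta_{k\ell}^2/(2d)$. So every true breakpoint has its own breakpoint of $\mu$ within $Cr^2d$. If $L=L_k$, these are matched in order. Matched segments share at least $d/C$ timepoints, which bounds the levels.

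(b) The upper bound holds for the law of $(Y,Z)$, hence for that of $Y$. For the lower bound, the $2K$ means span at most $2K$ dimensions. By an isometry we may work in $\mathbb R^{2K}$, with both parameters in fixed compact sets and the true means separated.

If the bound fails, take convergent sequences of pairs along which $\KL/\min_\sigma D^2\to0$. By identifiability of Gaussian mixtures \citep{YS}, the two limits agree after relabeling. Call this limit $(\pi,\mu)$. Along a subsequence, the difference of the two parameters divided by $D$ tends to some $(\dot\pi,\dot\mu)\ne0$. Pinsker's inequality and Fatou's lemma give
\[
\sum_k\big(\dot\pi_k+\pi_k\ip{\dot\mu_k}{y-\mu_k}\big)\,e^{-\|y-\mu_k\|^2/2}=0\qquad\text{for all }y.
\]
This is impossible, because distinct exponentials are linearly independent over the polynomials.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mle}]
We have $\KL(\hat\theta)\le2e_n$, so $\hat\theta$ is consistent up to a permutation. By Lemma~\ref{lem:geo}(a), each fitted cluster has at least as many breakpoints as the true cluster it approaches. The totals are equal, so the permutation preserves the $L_k$ and we may relabel.

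By Lemma~\ref{lem:geo}(a) and \eqref{eq:conv}, for small $r$, the parameters of the model within $r$ of $\ths$ are covered by $(C/\epsilon)^C$ balls of radius $\epsilon r$. Chaining gives
\[
\mathbb E\sup_{D(\theta,\ths)\le r}|(P_n-P)\log(p_\theta/p_{\ths})|\le Cr/\sqrt n .
\]
If $2^{i-1}<\sqrt nD(\hat\theta,\ths)\le2^i$, this supremum at $r=2^i/\sqrt n$ is at least $4^i/(Cn)$ by Lemma~\ref{lem:geo}(b). This has probability at most $C2^{-i}$. Summing over $i$ gives $D(\hat\theta,\ths)=O_P(n^{-1/2})$, and Lemma~\ref{lem:geo}(a) concludes.
\end{proof}

\section{The threshold}\label{app:threshold}

\subsection{Proof of Proposition~\ref{prop:drift}: the drift}

By \eqref{eq:stein}, $\|P[s_kY]-\pis_k\mus_k\|\le Cr$. Also $|\pi_k^+-\pis_k|\le C(r+e_n)$. The vector $\mus_k$ is feasible in the M-step, so by \eqref{eq:en},
\[
\|\mu_k^+-\mus_k\|^2\le2\ip{\mu_k^+-\mus_k}{\overline Y_k-\mus_k}\le C(r+e_n)\|\mu_k^+-\mus_k\|.
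\]
Thus
\begin{equation}\label{eq:onestep}
D(\theta^+,\ths)\le C(r+e_n).
\end{equation}
Choose $r_2>0$ so that, when $r\le r_2$ and $e_n\le r_2$, Lemma~\ref{lem:geo}(a) places $\theta^+$ in $\Theta$ and the best permutation in Lemma~\ref{lem:geo}(b) is the identity.

Suppose that $D(\theta^{(c)},\ths)\le r_2$. EM does not decrease the likelihood, so $\KL(\theta^{(c+1)})\le\KL(\theta^{(0)})+2e_n$. Hence
\[
D(\theta^{(c+1)},\ths)^2\le C\big(D(\theta^{(0)},\ths)^2+e_n\big).
\]
The right side is at most $r_2^2$ if $r_1$ and $e_n$ are small. Induction proves the first claim.

Let $\tau_0$ be a third of the smallest gap between the points $0$, $1$ and all the $\tau_{k\ell}$. It is positive by Assumption~\ref{A3}. Let $|j-\Ts_{k\ell}|\le\tau_0d$, and let $\bar a$ be the average of $a^\star_{k,\ell-1}$ and $a^\star_{k\ell}$. For small $r$, Lemma~\ref{lem:geo}(a) gives $\sqrt d(\mu_{k'j}-\mus_{k'j})=O(r)$ for $k'\ne k$, and
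\[
\sqrt d\,\mu_{kj}=\bar a+\frac{\delta_{k\ell}}2\chi_j(T_{k\ell})+O(r),\qquad
\sqrt d\,\mus_{kj}=\bar a+\frac{\delta_{k\ell}}2\chi_j(\Ts_{k\ell}).
\]
Then \eqref{eq:stein} becomes
\begin{equation}\label{eq:score}
\sqrt d\,P[s_k(Y_j-\mu_{kj})]=\pis_k\rho_k\sqrt d\,(\mus_{kj}-\mu_{kj})+O(r)+o(1).
\end{equation}
By \eqref{eq:onestep} and Lemma~\ref{lem:geo}(a), $\sg$ is the sign of $\delta_{k\ell}$ and $\pi_k^+\bar a^+=\pis_k\bar a+O(r+e_n)$. Substituting in \eqref{eq:R} gives \eqref{eq:drift}. \qed

\medskip
The derivation of \eqref{eq:score} uses the form of $\mu_{k'}$ only for $k'\neq k$. It therefore remains valid when $\mu_k$ is a convex combination of two step vectors within $r$ of $\mus_k$.

\subsection{Proof of Proposition~\ref{prop:walls}: the walls}

We treat right walls. Left walls are obtained by reversing time and the sign of the shift $\Xi$ below. We may assume that $N$ exceeds any fixed constant.

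\emph{Step 1: distant points.}
Fix $t'$ and apply \eqref{eq:peel} at $t'$ with $x=\gamma N/4$. Outside an event of probability $Ce^{-N/C}$, every $t\ge t'+Nd/n$ satisfies
\begin{equation}\label{eq:far}
\sg\,\nu_k(\theta;t',t)+\gamma\,\frac{t-t'-w}d\ge\frac{\gamma(N/2-1)}n>\frac1{\gamma n}.
\end{equation}
If $Nd<n$, then $w=0$ and this covers all $t>t'$, so $t_0$ is itself a wall.

Otherwise, let $H=\lceil Nd/n\rceil$, so that $w<H\le2Nd/n$, and let $t_q=t_0+qH$. The candidate walls are $t_q+w$ for $0\le q<N$. Apply \eqref{eq:far} to each $t'=t_q$, with a union bound. It remains to find one $q$ such that \eqref{eq:wall} holds for $b=t_q+w$ and all $t\in(t_q+w,t_{q+1}]$.

\emph{Step 2: conditioning.}
Decouple on $\mathcal J=(t_0,t_N]$, for which $h\le2N^2/n$. By \eqref{eq:dec}, we have $|\nu_k-X_k|\le1/n$ throughout the window, except with probability $2\exp(-n^{1/4}/(CN^{3/2}))$.

Let $\Omega\in\mathcal G$ be the event on which
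\begin{itemize}
\item $\sg P_n[\tilde s_k\zeta_Z]\ge\gamma/2$ for all $(\theta,k,\sg)\in\mathcal F$;
\item $P_n\ip uY^2\le C$ for every normalized indicator $u$ of an interval disjoint from $\mathcal J$.
\end{itemize}
By Lemma~\ref{lem:emp}(a) and a chi-square bound, $\Prob(\Omega^c)\le Ce^{-\sqrt n/C}+d^2e^{-n/C}$. All these probabilities are at most $Ce^{-N/C}$, since $N\le\log^2n$ and $\log d=o(n)$.

A difference $\tilde\mu_k-\tilde\mu'_k$ is a combination of a bounded number of orthonormal indicators of the above type. So, on $\Omega$, the map $\theta\mapsto\tilde s_k$ is $C$-Lipschitz from $(\Theta,D)$ to $L^2(P_n)$.

\emph{Step 3: each block succeeds with positive probability.}
Work conditionally on $\mathcal G$, on $\Omega$. Let $\varepsilon^{q}$ be the $n\times H$ matrix of the noise in the block $(t_q,t_{q+1}]$. These matrices are independent and standard Gaussian. For $t$ in the block, $X_k(\theta;t_q,t)$ is a linear function of $\varepsilon^q$. By the Lipschitz property, Dudley's bound gives
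\[
\mathbb E\Big[\sup_{\theta,\,k,\ t-t_q\le h'd}|X_k(\theta;t_q,t)|\ \Big|\ \mathcal G\Big]\le C\sqrt{h'/n}.
\]
Let $E_q$ be the set of matrices for which
\[
|X_k(\theta;t_q,t)|\le\frac\gamma4\,\frac{t-t_q}d+\frac{x_0}n\qquad\text{for all }\theta,k\text{ and }t\in(t_q,t_{q+1}].
\]
Markov's inequality at the scales $h'=2^ix_0/n$ gives $\Prob(\varepsilon^q\notin E_q\mid\mathcal G)\le\sum_{i\geq 0}C(2^ix_0)^{-1/2}$. Fix $x_0$ so that this is at most $1/2$.

Let $\Xi$ be the matrix with entries $x_1\zeta_{Z_i}\sqrt d/(n(w+1))$ in its first $w+1$ columns and zero elsewhere. Its squared Euclidean norm is at most $x_1^2d/(n(w+1))\le x_1^2$. The Cauchy--Schwarz inequality, applied to the Gaussian likelihood ratio, yields
\[
\Prob(\varepsilon^q-\Xi\in E_q\mid\mathcal G)\ \ge\ e^{-x_1^2}\,\Prob(\varepsilon^q\in E_q\mid\mathcal G)^2\ \ge\ e^{-x_1^2}/4 .
\]
For $t>t_q+w$, the contribution of $\Xi$ to $X_k(\theta;t_q,t)$ is $x_1P_n[\tilde s_k\zeta_Z]/n$. Suppose that $\varepsilon^q-\Xi\in E_q$ and $|\nu_k-X_k|\le1/n$. Then, for all $(\theta,k,\sg)\in\mathcal F$ and $t\in(t_q+w,t_{q+1}]$,
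\[
\sg\,\nu_k(\theta;t_q,t)+\gamma\,\frac{t-t_q-w}d\ge\frac{\gamma x_1/2-x_0-2}n .
\]
Fix $x_1$ so that the right side exceeds $1/(\gamma n)$. The $N$ events $\{\varepsilon^q-\Xi\in E_q\}$ are conditionally independent, so they all fail with probability at most $(1-e^{-x_1^2}/4)^N$. This proves the first claim.

For the second claim, take $N=\lceil C\log n\rceil$ with $C$ large. Apply the first claim, with $\eta/2$, to the multiples of $\max(w,1)$, of which there are at most $2n+1$. Every $t_0$ has such a multiple within $d/n$ on each side. \qed

\medskip
Walls are used through the following lemma.

\begin{lem}[Walls are not crossed]\label{lem:block}
Let $b_-\le b_+$ be a left and a right wall. Consider one breakpoint in one M-step, with $(\theta,k,\sg)\in\mathcal F$. Let $J$ be an interval lying strictly between the neighboring fitted breakpoints and containing $T^+_{k\ell}$ and $[b_--w,b_++w]$. Suppose that on $J$ we have $|f_j|\le1/\gamma$, $f_j\ge\gamma$ for $j>b_+$, and $f_j\le-\gamma$ for $j\le b_-$. Then $T^+_{k\ell}\in[b_-,b_+]$.
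\end{lem}

\begin{proof}
If $T^+_{k\ell}>b_+$, then \eqref{eq:R} and \eqref{eq:wall} give $R(b_+-w,T^+_{k\ell})>1/(\gamma n)-w/(\gamma d)\ge0$. This contradicts the optimality of $T^+_{k\ell}$. If $T^+_{k\ell}<b_-$, compare with $b_-+w$ in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} and Proposition~\ref{prop:fix}}

Take $r_0$ small. By Proposition~\ref{prop:drift} and Lemma~\ref{lem:geo}(a), with probability tending to one, all iterates from all starts in $U$ have $T^{(c)}_{k\ell}$ in the middle half of $J=[\Ts_{k\ell}-\tau_0d,\Ts_{k\ell}+\tau_0d]$. If $\rho_k\ne1/2$, we may also ensure that the error terms in \eqref{eq:drift} are at most $\pis_k|\delta_{k\ell}|\,|2\rho_k-1|/4$ at every iteration. Then $\gamma\le|f_j|\le1/\gamma$ on $J$ for a fixed $\gamma>0$. The sign of $f_j$ is $\chi_j(\Ts_{k\ell})$ if $\rho_k>1/2$, and $\chi_j(T^{(c)}_{k\ell})$ if $\rho_k<1/2$.

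(i) The inequality $R(\Ts_{k\ell},T^{(c+1)}_{k\ell})\le0$ gives
\[
\gamma\,|T^{(c+1)}_{k\ell}-\Ts_{k\ell}|/d\le|\nu_k(\theta^{(c)};\Ts_{k\ell},T^{(c+1)}_{k\ell})|.
\]
The claim follows from \eqref{eq:peel} at $t=\Ts_{k\ell}$, which is uniform in $\theta$.

(ii) Take all entries of $\zeta$ equal to the sign of $\delta_{k\ell}$. Then $\sg P[s_k\zeta_Z]=Ps_k\ge\gamma$ at every iterate, after reducing $\gamma$ if needed. Let $b_-\le T^{(0)}_{k\ell}\le b_+$ be the walls of Proposition~\ref{prop:walls}. If $T^{(c)}_{k\ell}\in[b_-,b_+]$, Lemma~\ref{lem:block} applies and gives $T^{(c+1)}_{k\ell}\in[b_-,b_+]$. By induction the breakpoint never leaves this interval. The two claims of Proposition~\ref{prop:walls} give the two bounds.

(iii) The move changes one coordinate of $\mu_k$. Interpolate it linearly with a parameter $z\in[0,1]$. The derivative of $\log p_\theta$ with respect to $\mu_{kj}$ is $s_k(Y_j-\mu_{kj})$. By \eqref{eq:score}, the gain in $P\log p_\theta$ is
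\[
\frac1d\Big(\int_0^1\pis_k\rho_k\delta_{k\ell}^2(1-z)\,dz+O(r_0)+o(1)\Big)>0 .
\]

For Proposition~\ref{prop:fix}, Lemma~\ref{lem:emp}(a) gives $\hat\rho_k=\rho_k+O(r)+o_P(1)$. Since
\[
\check Y_k-\mus_k=(1-1/\hat\rho_k)(\mu_k-\mus_k)+(\overline Y_k-\mus_k)/\hat\rho_k,
\]
the bound \eqref{eq:onestep} holds for the rescaled step too. Next, $\hat\rho_k\pi_k^+\check Y_k=P_n[s_kY]-(1-\hat\rho_k)\pi_k^+\mu_k$. So \eqref{eq:R} holds with the same $\nu_k$ and with
\begin{align}
f_j&=\sg\big(\sqrt d\,P[s_kY_j]-(1-\hat\rho_k)\pi_k^+\sqrt d\,\mu_{kj}-\hat\rho_k\pi_k^+\bar a^+\big)\nonumber\\
&=\frac{\pis_k|\delta_{k\ell}|}2\,\rho_k\,\chi_j(\Ts_{k\ell})+O(r)+o_P(1).\label{eq:fix}
\end{align}
The argument of (i) now applies for every value of $\rho_k$. \qed

\section{Limit distribution}

We prove Theorem~\ref{th:limit}, dropping the indices $(k,\ell)$ from $T$ and $\delta$. By Theorem~\ref{th:mle}, Theorem~\ref{th:main}(i) and Proposition~\ref{prop:fix}, the rescaled estimators in the statement are tight, uniformly in $c\ge1$. It suffices to work on $|x(t)|\le A$, on the event that they all lie there together with the limiting maximizer, and then to let $A\to\infty$.

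\emph{The noise.}
This window has $h=O(1/n)$. By Lemma~\ref{lem:emp}(c) and \eqref{eq:dec}, for any $r_n\to0$,
\[
n\,\nu_k(\theta;\Ts,t)=nX_k(\ths;\Ts,t)+o_P(1),
\]
uniformly in $t$ and in $D(\theta,\ths)\le r_n$. Given $\mathcal G$, the process $-n\delta X_k(\ths;\Ts,t)$ is a two-sided Gaussian random walk with variance
\[
n\delta^2P_n[\tilde s_k^2]\,|t-\Ts|/d=|x(t)|(1+o_P(1)).
\]
After enlarging the probability space, there is thus a Brownian motion $W$, depending on $n$, such that
\begin{equation}\label{eq:bm}
-n\delta\,\nu_k(\theta;\Ts,t)=W(x(t))+o_P(1)
\end{equation}
with the same uniformity. The mesh of the grid $x(t)$ tends to zero because $d/n\to\infty$.

\emph{Proof of (i).}
By \eqref{eq:fix} and \eqref{eq:bm}, $x(\check T)$ maximizes
\[
-n|\delta|R(\Ts,t)=W(x)-|x|/2+o_P(1).
\]
Now let $\hat\theta_t$ be $\hat\theta$ with this breakpoint moved to $t$. Interpolate $\mu_k$ linearly from $\hat\theta_{\Ts}$ to $\hat\theta_t$, with a parameter $z\in[0,1]$. By \eqref{eq:score}, \eqref{eq:bm} and Lemma~\ref{lem:emp}(a), the derivative of $nP_n\log p_\theta$ in $z$ is $W(x)-z|x|+o_P(1)$. Integrating, $x(\hat T)$ also maximizes $W(x)-|x|/2+o_P(1)$. The limiting process has a unique maximizer $\xi_0$, so both estimators are within $o_P(1)$ of it.

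\emph{Proof of (ii).}
Write $x_c=x(T^{(c)})$, $G(x)=W(x)-|x|/2+\lambda x/2$ and $\xi=\xi_\lambda$. By Proposition~\ref{prop:drift}, $\sup_cD(\theta^{(c)},\ths)=o_P(1)$. We have $\sum_{(t,t']}\chi_j(T)=|t'-T|-|t-T|$. So \eqref{eq:drift} and \eqref{eq:bm} show that, up to a term not depending on $x$, the point $x_{c+1}$ maximizes
\[
W(x)-\frac{|x|}2-\frac\lambda2|x-x_c|+o_P(1)=G(x)-\lambda(x-x_c)_+-\frac{\lambda x_c}2+o_P(1).
\]
The error is uniform in $c$.

Almost surely, $(G(\xi)-G(x))/|x-\xi|\to\infty$ as $x\to\xi$. Indeed, on a compact interval, the increments of $G$ have a law equivalent to Wiener measure. A Brownian path seen from its maximum consists of two rescaled meanders \citep{Denisov}. The law of a meander is equivalent to that of a three-dimensional Bessel process \citep{Imhof}, which has the stated property at the origin by time inversion and transience. Consequently, the event
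\[
G(\xi)-\sup_{|x-\xi|\ge\eta}G(x)>2\eta
\]
has probability tending to one as $\eta\to0$.

Fix $\eta$ and work on this event. If $x_c\ge\xi-\eta$, comparison with the grid point nearest to $\xi$ gives $G(x_{c+1})\ge G(\xi)-\lambda\eta-o_P(1)$. As $\lambda<1$, this forces $|x_{c+1}-\xi|<\eta$ once the error is below $\eta$. The condition $x_0\ge\xi-\eta$ holds with probability tending to one. By induction, $|x_c-\xi|<\eta$ for all $c\ge1$, which proves both convergence statements.

Finally, the suprema of $G$ on the right and left half-lines are independent exponential variables with rates $1-\lambda$ and $1+\lambda$. Hence $\Prob(\xi=0)=0$ and $\Prob(\xi>0)=(1+\lambda)/2=1/(2\rho_k)$. \qed

\section{The two-cluster example}

\subsection{The population step}

Fix $t=T^{(0)}$, and write $u=u_t$, $\us=u_{\Ts}$ and $x=\ip u\us$. A direct computation gives
\begin{equation}\label{eq:ou}
\ip{u_t}{u_{t'}}=\exp\Big(-\frac12\Big|\log\frac t{d-t}-\log\frac{t'}{d-t'}\Big|\Big).
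\end{equation}
So $x\in[\underline x,1]$ for some $\underline x>0$ depending only on $M_0$ and $\tau$.

A parameter with both breakpoints at $t$ is a triple $\beta=(\pi_1,\mu_1,\mu_2)$ whose means lie in the plane $V$ spanned by $u$ and the constants. We identify $V$ with $\mathbb R^2$ through the orthonormal basis $(\mathbf 1/\sqrt d,u)$. Set $v=\mu_1-\mu_2$, $v_u=\ip vu$ and
\[
\mathcal O=\{\beta:\ 0<\pi_1<1,\ v_u>0\}.
\]
Up to exchanging the fitted labels, all starts in $\mathcal S$ lie in a compact set $\mathcal K_0\subset\mathcal O$ that does not depend on $t$ or $d$.

Take $\zeta=(1,-1)$. For $\beta\in\mathcal O$, integration by parts and $PY=0$ give
\[
P[s_1Y]=-P[s_2Y]=\alpha A\,\us+Bv,\qquad A=P[s_1\zeta_Z],\quad B=P[s_1s_2].
\]
The weight $s_1$ is a logistic function of $y=\ip vY/\|v\|$, with derivative $\|v\|s_1s_2$. Given the label, $y$ has law $\mathcal N(\pm m,1)$, where $m=\alpha xv_u/\|v\|\le\alpha$. Let $\phi$ be the standard normal density and
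\[
F(z)=\int s_1(y)s_2(y)\,\frac{\phi(y-z)+\phi(y+z)}2\,dy=\int s_1(y)s_2(y)\,\phi(y)\cosh(zy)\,e^{-z^2/2}\,dy.
\]
Then $B=F(m)$ and $A=\|v\|\int_0^mF$. For $0\le z\le m$ we have $F(z)\le e^{m^2/2}F(m)$. Hence $0<A\le\alpha xv_ue^{\alpha^2/2}B$, and
\begin{equation}\label{eq:kappa}
P[s_1Y]=B\,(v+\kappa xv_u\us)\qquad\text{with}\quad0<\kappa\le\alpha^2e^{\alpha^2/2}<0.9 .
\end{equation}

Let $\Psi(\beta)$ have proportions $Ps_k$ and, as means, the projections of $P[s_kY]/Ps_k$ on $V$. This map is continuous in $(\beta,x)$ and does not otherwise depend on $t$ or $d$. With primes for the quantities attached to $\Psi(\beta)$,
\begin{equation}\label{eq:vplus}
\pi'_1\pi'_2\,v'=B\,(v+\kappa x^2v_uu).
\end{equation}

\begin{lem}[No degeneracy]\label{lem:inv}
There are compact sets $\mathcal K_1\subset\mathcal K\subset\mathcal O$ such that $\mathcal K_0\subset\mathcal K$, the set $\mathcal K_1$ lies in the interior of $\mathcal K$, and $\Psi(\mathcal K)\subset\mathcal K_1$ for all $x\in[\underline x,1]$.
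\end{lem}

\begin{proof}
Let $e$ be a unit vector and $z>0$. Jensen's inequality under the weight $s_k/Ps_k$ gives $\exp(zP[s_k\ip e\varepsilon]/Ps_k)\le e^{z^2/2}/Ps_k$. Optimizing in $z$ and using \eqref{eq:vplus}, we see that $\Psi$ maps $\mathcal O$ into
\[
\mathcal I=\big\{\beta\in\mathcal O:\ \pi_1\mu_1+\pi_2\mu_2=0,\ \ \|\mu_k\|\le\alpha+\sqrt{2\log(1/\pi_k)}\ \text{ for }k=1,2\big\}.
\]
Put $g=\pi_1\pi_2v_u$ and
\[
\mathcal K_1=\{\beta\in\mathcal I:\ v_u\ge\eta_1\|v\|,\ g\ge\eta_2\}.
\]
On $\mathcal I$ we have $g\le\pi_1\pi_2\|v\|=\pi_k\|\mu_k\|$. So $g\ge\eta_2$ bounds the proportions away from zero, and $\mathcal K_1$ is compact. Choose $\eta_1\in(0,1)$ such that $v_u\ge\eta_1\|v\|$ on $\Psi(\mathcal K_0)$ for all $x$. By \eqref{eq:vplus}, $v_u\ge\eta_1\|v\|$ implies $v'_u>\eta_1\|v'\|$.

We claim that there is $g_0>0$ such that $g'>g$ whenever $\beta\in\mathcal I$, $v_u\ge\eta_1\|v\|$ and $g\le g_0$. We have $g'=Bv_u+\alpha xA$. On $\mathcal I$, this gives
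\[
\frac{g'}g=\frac{F(m)}{\pi_1\pi_2}+\alpha^2x^2\int_0^1\frac{F(mz)}{\pi_1\pi_2}\,dz,
\qquad
\frac{s_1s_2}{\pi_1\pi_2}=\frac{\Lambda}{(\pi_1\Lambda+\pi_2)^2},
\]
where $\Lambda(y)=\exp(\|v\|y-(\pi_2-\pi_1)\|v\|^2/2)$. The ratio $g'/g$ is unchanged when $\pi_1$ and $\pi_2$ are exchanged, by the substitution $y\mapsto-y$. So assume $\pi_1\le\pi_2$.

Consider a sequence with $g\to0$, so that $\pi_1\|v\|\to0$. Along a subsequence, $\|v\|\to v_\infty\in[0,\infty]$, and $m$ tends to a positive limit because $m\ge\alpha\underline x\eta_1$.
\begin{itemize}
\item Suppose $v_\infty<\infty$. Then $v_\infty=0$ or $\pi_1\to0$, and in both cases $s_1s_2/(\pi_1\pi_2)\to e^{v_\infty y-v_\infty^2/2}$. Fatou's lemma gives $\liminf F(mz)/(\pi_1\pi_2)\ge1$ for each $z\in[0,1]$. Hence $\liminf g'/g\ge1+\alpha^2\underline x^2$.
\item Suppose $v_\infty=\infty$. Since $\|v\|=\|\mu_1\|+o(1)$ and $\alpha<1$, eventually $\pi_1\le e^{-(\|v\|-1)^2/2}$. On the interval $\|v\|-3\le y\le\|v\|-2$, we then have $\pi_1\Lambda\to0$ and
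\[
\Lambda(y)\phi(y-m)\ge\phi(y-\|v\|)\,e^{my-m^2/2}\to\infty,
\]
both uniformly. Hence $g'/g\to\infty$.
\end{itemize}
This proves the claim.

On the compact part where $g\ge g_0$, the quantity $g'$ has a positive lower bound. So for $\eta_2$ small, $\Psi(\mathcal K_0)\subset\mathcal K_1$ and $g'>\eta_2$ on $\mathcal K_1$. The two inequalities defining $\mathcal K_1$ are then strict on $\Psi(\mathcal K_1)$. By continuity, they hold on $\Psi(\mathcal K_2)$ for some compact neighborhood $\mathcal K_2\subset\mathcal O$ of $\mathcal K_1$. Since $\Psi$ takes values in $\mathcal I$, the set $\mathcal K=\mathcal K_0\cup\mathcal K_2$ is suitable.
\end{proof}

\subsection{Proof of Theorem~\ref{th:global}}

On $\mathcal K\times[\underline x,1]$, the quantities $A$, $B$, $v_u$ and $Ps_k$ are bounded away from zero. Choose $M$ large and $\gamma$ small according to $\mathcal K$, $M_0$, $\tau$ and $\alpha$. Work on the event of the second claim of Proposition~\ref{prop:walls}, intersected with an event on which $e_n$ is at most a deterministic sequence tending to zero. This can be done with probability tending to one. Let $b_-\le t\le b_+$ be walls within $Cd\log^2n/n$ of $t$. All $o(1)$ terms below are uniform in the start and in the iteration.

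For a parameter $\theta$, let $\beta(\theta)$ be obtained by putting both breakpoints at $t$, keeping the levels and proportions. We show that the property
\begin{equation}\label{eq:ind}
T_{11},T_{21}\in[b_-,b_+]\qquad\text{and}\qquad\beta(\theta)\in\mathcal K
\end{equation}
passes from $\theta$ to $\theta^+$. It holds at the start, so this proves the theorem. Below, $A$, $B$, $\kappa$ and $v$ refer to $\beta=\beta(\theta)$. Note that $D(\theta,\beta)=o(1)$.

\emph{No long move.}
The breakpoint $T^+_{k1}$ maximizes $|\ip{\overline Y_k}{u_{t'}}|$ over $t'$. By \eqref{eq:stein}, \eqref{eq:en} and \eqref{eq:kappa}, uniformly in $t'$,
\[
\pi_k^+|\ip{\overline Y_k}{u_{t'}}|=Bv_u\,\Phi(t')+o(1),\qquad\Phi(t')=\ip u{u_{t'}}+\kappa x\ip\us{u_{t'}}.
\]
By \eqref{eq:ou}, $x\ge\ip u{u_{t'}}\ip\us{u_{t'}}$. Therefore
\[
\Phi(t)-\Phi(t')\ge(1-\kappa)\big(1-\ip u{u_{t'}}\big).
\]
It follows that $T^+_{k1}-t=o(d)$. The fitted levels are averages of $\sqrt d\,\overline Y_k$ over the two segments, so $\beta(\theta^+)=\Psi(\beta)+o(1)$. By Lemma~\ref{lem:inv}, $\beta(\theta^+)\in\mathcal K$.

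\emph{No crossing.}
The fitted jump has sign $\sg=1$ in cluster $1$ and $\sg=-1$ in cluster $2$. Since $P\zeta_Z=0$, in both cases $\sg P[s_k\zeta_Z]=A+o(1)\ge\gamma$. So $(\theta,k,\sg)\in\mathcal F$.

By \eqref{eq:stein}, $|f_j|\le1/\gamma$ for all $j$. The means of $\theta$ and $\beta$ agree outside $(b_-,b_+]$. Let $J_u\ge2$ be the jump of $\sqrt d\,u$. For $j\notin(b_-,b_+]$ and for both clusters, \eqref{eq:stein} and \eqref{eq:kappa} give
\[
f_j=Bv_u\Big[\frac{J_u}2(1+\kappa x^2)\,\chi_j(t)+\kappa x\sqrt d\,(\us-xu)_j\Big]+o(1).
\]
The two values of $xu$ are the averages of the nondecreasing vector $\us$ on each side of $t$. So $\us_j$ is at least the left value when $j>t$, and at most the right value when $j\le t$. In other words, $\chi_j(t)\sqrt d\,(\us-xu)_j\ge-xJ_u$. Hence
\[
\chi_j(t)\,f_j\ge\frac{Bv_uJ_u}2\,(1-\kappa x^2)+o(1)\ge\gamma .
\]
Lemma~\ref{lem:block} gives $T^+_{k1}\in[b_-,b_+]$ for $k=1,2$, so $\theta^+$ satisfies \eqref{eq:ind}. \qed

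\begin{thebibliography}{99}

\bibitem[Balakrishnan et~al.(2017)]{BWY}
Balakrishnan, S., Wainwright, M.~J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.} 45, 77--120.

\bibitem[Brault et~al.(2023)]{BDL}
Brault, V., Devijver, \'E. and Laclau, C. (2023). Mixture of segmentation for heterogeneous functional data. arXiv:2303.10712.

\bibitem[Chamroukhi(2016)]{Chamroukhi}
Chamroukhi, F. (2016). Piecewise regression mixture for simultaneous functional data clustering and optimal segmentation. \emph{J. Classification} 33, 374--411.

\bibitem[Chr\'etien and Hero(2000)]{ChretienHero}
Chr\'etien, S. and Hero, A.~O. (2000). Kullback proximal algorithms for maximum-likelihood estimation. \emph{IEEE Trans. Inform. Theory} 46, 1800--1810.

\bibitem[Daskalakis et~al.(2017)]{DTZ}
Daskalakis, C., Tzamos, C. and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. In \emph{Conference on Learning Theory}.

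\bibitem[Dempster et~al.(1977)]{DLR}
Dempster, A.~P., Laird, N.~M. and Rubin, D.~B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B} 39, 1--38.

\bibitem[Denisov(1984)]{Denisov}
Denisov, I.~V. (1984). A random walk and a Wiener process near a maximum. \emph{Theory Probab. Appl.} 28, 821--824.

\bibitem[H\'ebrail et~al.(2010)]{Hebrail}
H\'ebrail, G., Hugueney, B., Lechevallier, Y. and Rossi, F. (2010). Exploratory analysis of functional data via clustering and optimal segmentation. \emph{Neurocomputing} 73, 1125--1141.

\bibitem[Imhof(1984)]{Imhof}
Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. \emph{J. Appl. Probab.} 21, 500--510.

\bibitem[Jin et~al.(2016)]{Jin}
Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.~J. and Jordan, M.~I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. arXiv:1609.00978.

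\bibitem[Liu and Barber(2018)]{LiuBarber}
Liu, H. and Barber, R.~F. (2018). Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841.

\bibitem[Mielke and Roub\'{\i}\v{c}ek(2015)]{Mielke}
Mielke, A. and Roub\'{\i}\v{c}ek, T. (2015). \emph{Rate-Independent Systems: Theory and Application}. Springer.

\bibitem[Okui and Wang(2021)]{OkuiWang}
Okui, R. and Wang, W. (2021). Heterogeneous structural breaks in panel data models. \emph{J. Econometrics} 220, 447--473.

\bibitem[Peters and Walker(1978)]{PetersWalker}
Peters, B.~C. and Walker, H.~F. (1978). An iterative procedure for obtaining maximum-likelihood estimates of the parameters for a mixture of normal distributions. \emph{SIAM J. Appl. Math.} 35, 362--378.

\bibitem[Salakhutdinov and Roweis(2003)]{SalRow}
Salakhutdinov, R. and Roweis, S. (2003). Adaptive overrelaxed bound optimization methods. In \emph{International Conference on Machine Learning}.

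\bibitem[Tang et~al.(2026)]{Tang}
Tang, X., Zhuang, D. and Zhou, H. (2026). Change-point detection for heterogeneous high-dimensional functional time series. arXiv:2608.13880.

\bibitem[van~der Vaart and Wellner(1996)]{vdVW}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wang et~al.(2015)]{Wang}
Wang, Z., Gu, Q., Ning, Y. and Liu, H. (2015). High dimensional EM algorithm: statistical optimization and asymptotic normality. In \emph{Advances in Neural Information Processing Systems} 28.

\bibitem[Xu et~al.(2016)]{XHM}
Xu, J., Hsu, D. and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. In \emph{Advances in Neural Information Processing Systems} 29, 2676--2684.

\bibitem[Yakowitz and Spragins(1968)]{YS}
Yakowitz, S.~J. and Spragins, J.~D. (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 209--214.

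\bibitem[Yao(1987)]{Yao}
Yao, Y.-C. (1987). Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. \emph{Ann. Statist.} 15, 1321--1328.

\end{thebibliography}

\end{document}
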